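# On the Number of Linear Systems Needed for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to compute principal components of a matrix $0\preceq A\preceq I$ in dimension $d$ is to call a black-box solver for shifted systems $(zI-A)x=v$. Shift-and-invert finds one component to accuracy $\epsilon$ with $O(\log d\log(1/\epsilon))$ solves, and known reductions for $k$ components multiply this count by $k$. We determine the optimal count. For $k\le d/2$ and $1/\mathrm{poly}(d)\le\epsilon\le10^{-3}$, it is
$$\Theta\big(k+\log d\,\log(1/\epsilon)\big).$$
Thus shift-and-invert is optimal for one component, while each further component costs only a constant number of solves. We also determine the price of conditioning. If every shift must stay at distance at least $1/\kappa$ from the spectrum, where $\kappa\ge C/\epsilon$, then for $d\ge\mathrm{poly}(k/\epsilon)$ the optimal count has one more term, of order $k\log d/\log(\kappa\epsilon)$. No eigenvalue gap is assumed.

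The lower bounds hold for all randomized algorithms with exact solves at adaptively chosen complex shifts. The main one plants an eigenvalue at a random scale above a rotationally invariant bulk, and shows that the transcript is nearly independent of it. The algorithm requests a solve only when earlier solutions fail to predict the answer, and a determinant argument bounds how often this happens.

## 1 Introduction

Computing the top $k$ eigenvectors of a positive semidefinite matrix $A$, or principal component analysis (PCA), is a basic task in machine learning. An influential approach reduces it to linear systems $(zI-A)x=v$, so that any solver suited to the data can be used as a black box. For $\|A\|\le1$ and accuracy $\epsilon$, the known reductions make the following numbers of calls.

- **One component.** Shift-and-invert uses $O(\log d\log(1/\epsilon))$ solves (Garber and Hazan, 2015; see also Garber et al., 2016).
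- **$k$ components.** Shift-and-invert with deflation (Allen-Zhu and Li, 2016) pays this price once per component. Applying a rational filter to a block of vectors (Güttel et al., 2015) takes $O(k\log(d/\epsilon)\log(1/\epsilon))$ solves, even when the $k$-th eigenvalue is known.

It is not obvious that any of these factors is needed. One solve at a shift very close to an eigenvalue essentially returns its eigenvector, and Rayleigh quotient iteration approaches such a shift at a cubic rate. For the same reason, lower bounds for matrix-vector products do not apply. They limit the progress made by each query, whereas a single solve can make unlimited progress.

In this work, we determine the number of solves up to a constant factor. We show that (a) the product $\log d\log(1/\epsilon)$ is necessary, even for estimating the top eigenvalue; (b) it need only be paid once, however many components are wanted; and (c) each component then costs $\Theta(1+\log d/\log(\kappa\epsilon))$ solves, where $1/\kappa$ is the smallest permitted distance between a shift and the spectrum. To our knowledge, (a) is the first nontrivial lower bound for PCA with this oracle, and (b) is the first additive bound that holds for every spectrum. Already at the conditioning $\kappa=O(1/\epsilon)$ of shift-and-invert, the count drops to $O((k+\log(1/\epsilon))\log(d/\epsilon))$.

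### 1.1 Proof Ideas and Organization

For the main lower bound, we place a known bulk of eigenvalues below $1/2$ and plant one eigenvalue above it. Its distance from the bulk is log-uniform over $\Theta(\log(1/\epsilon))$ scales. After a random rotation, an algorithm learns only inner products between rational functions of $A$ applied to Gaussian vectors. A shift amplifies the plant by a factor whose logarithm is a Green's function. This logarithm is unbounded, but its average over the scale of the plant is $O(1/\log(1/\epsilon))$. Until the total amplification is polynomial in $d$, the fluctuations of the bulk conceal the plant, so the algorithm cannot steer its shifts toward it.

The algorithm uses the fact that the solutions $(zI-A)^{-1}g$, for one vector $g$ and all shifts above $\lambda_k+\epsilon$, lie near a subspace of dimension $k+O(\log(d/\epsilon)\log(1/\epsilon))$. We sweep a fine grid of shifts from the top down. At each shift we try to combine earlier solutions, and we call the solver only if the residual is large. The number of calls is proportional to the dimension above. The sweep locates the top eigenvalues, and fresh random vectors filtered at these locations then recover their multiplicities.

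**Organization:** Section 2 gives the model, the results and related work. Section 3 states the remaining ingredients and deduces the main theorem. Section 4 analyzes the algorithm, and Sections 5 and 6 prove the two principal lower bounds. Supporting lemmas are proved in the appendices.

### 1.2 Notation

The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $u_1,\dots,u_d$. We write $\Pi_{<t}$ for the projection onto the eigenvectors with eigenvalue below $t$, and $z-A$ for $zI-A$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $X^*$ is the conjugate transpose, and $\mathrm i^2=-1$. Poles are counted with multiplicity on the Riemann sphere. The notations $\tilde O,\tilde\Omega$ hide powers of $\log d$, and $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters.

## 2 Main Results

We first specify the oracle.

**Definition 2.1 (Solve Algorithm).** A *solve algorithm* accesses a real symmetric $d\times d$ matrix $0\preceq A\preceq I$ through calls. In each call it chooses $v\in\mathbb R^d$ and receives either $Av$, or $(z-A)^{-1}v$ for a shift $z\in\mathbb C$ of its choice. Its choices may be randomized and adaptive.

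A run is *$\kappa$-conditioned* if every shift lies outside the spectrum of $A$ and at distance at least $1/\kappa$ from it. We allow $\kappa=\infty$. A run *solves $(k,\epsilon)$-PCA* if it outputs orthonormal $v_1,\dots,v_k\in\mathbb R^d$ with
$$v_i^\top Av_i\ge\lambda_i-\epsilon\qquad\text{for all }i\le k.$$
Let $\mathsf Q_\kappa(d,k,\epsilon)$ be the least $T$ for which some algorithm making at most $T$ calls has, on every $A$, probability at least $2/3$ of a $\kappa$-conditioned run that solves $(k,\epsilon)$-PCA.

**Remark 2.1.** The output requirement is the per-vector guarantee of Musco and Musco (2015), with additive error. In a $\kappa$-conditioned run, every system has condition number at most $1+\kappa$. A solve at $z=x+\mathrm iw$ amounts to a positive definite system in $(A-x)^2+w^2$, that is, to a ridge regression.

**Theorem 2.1 (Main Theorem).** *There are universal constants $C_0,d_0$ such that the following holds. If $\epsilon\le10^{-3}$, $d\ge\max\{d_0,k^3,\epsilon^{-16}\}$ and $C_0/\epsilon\le\kappa\le\infty$, then*
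$$\mathsf Q_\kappa(d,k,\epsilon)=\Theta\left(k+\frac{k\log d}{\log(\kappa\epsilon)}+\log d\,\log\frac1\epsilon\right).$$

The upper bound holds in every dimension and tolerates inexact solves.

**Theorem 2.2 (Upper Bound).** *Let $k\le d$, $\epsilon,p\in(0,1/2]$ and $\kappa\ge C_0/\epsilon$. There is a solve algorithm whose shifts all have imaginary part at least $1/\kappa$, and which solves $(k,\epsilon)$-PCA with probability at least $1-p$ using*
$$O\left(k+\frac{k\log(d/(\epsilon p))}{\log(\kappa\epsilon)}+\log\frac d{\epsilon p}\,\log\frac1\epsilon\right)$$
*calls. This remains true if products are exact and each solve has error at most $(\epsilon p/d)^{C}\|v\|$, for a universal constant $C$.*

The lower bound for one component holds down to exponentially small accuracies.

**Theorem 2.3 (Lower Bound for the Top Eigenvalue).** *Let $d\ge d_0$ and $\exp(-d^{1/25})\le\epsilon\le10^{-3}$. There is a distribution over $A$ on which every solve algorithm making at most*
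$$\frac{\log d\,\log(1/\epsilon)}{1600\pi^2}$$
*calls estimates $\lambda_1$ to within $\epsilon$ with probability at most $1/4$.*

**Corollary 2.4 (Unrestricted Shifts).** *Let $d\ge d_0$ and $\exp(-d^{1/25})\le\epsilon\le10^{-3}$. Then $\mathsf Q_\infty(d,1,\epsilon)=\Theta(\log d\log(1/\epsilon))$. If also $\epsilon\ge d^{-a}$, then for every $k\le d/2$,*
$$\mathsf Q_\infty(d,k,\epsilon)=\Theta\big(k+\log d\,\log(1/\epsilon)\big),$$
*with constants depending only on $a$.*

**Remark 2.2 (Scope).** These results count oracle calls. Our algorithm does polynomial work between calls and has large constants, and we do not claim a better running time. It uses complex shifts of $A$ itself, whereas deflation methods use real shifts of deflated matrices. The lower bounds concern black-box solves. A factorization that reveals whether $z-A$ is positive definite finds $\lambda_1$ by $O(\log(1/\epsilon))$ steps of bisection, so Theorem 2.3 separates these two kinds of access.

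### 2.1 Related Work

**Reductions from PCA to Linear Systems:** The closest upper bounds are those of Garber and Hazan (2015), Garber et al. (2016) and Allen-Zhu and Li (2016). In numerical analysis, the same oracle underlies rational Krylov methods (Ruhe, 1984) and rational filtering (Güttel et al., 2015). For matrix-vector products, Meyer et al. (2024) show that a single Krylov sequence pays for $\log d$ only once. Their bound has a term $k\epsilon^{-1/2}$ times the logarithm of an inverse eigenvalue gap, which they control by perturbing the matrix. Our oracle does not permit such a perturbation. Liu (2026) studies resolvent queries for Gaussian sampling.

**Query Lower Bounds:** Simchowitz et al. (2018) and Simchowitz (2018) prove matrix-vector lower bounds by reducing from planted estimation and comparing planted and null transcripts under a truncated change of measure. Section 5 uses this technique. Further matrix-vector bounds are due to Braverman et al. (2020) and Bakshi and Narayanan (2023). Proposition 3.1 is a rational version of the reduction from adaptive to Krylov algorithms of Chewi et al. (2023), who also compare the resulting Wishart matrices with Gaussian ones. In their setting the Krylov space is fixed in advance. Here it depends on the transcript through the shifts.

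**Adaptive Shifts and Rational Approximation:** Choosing parameters by residual size is standard in reduced basis methods (Binev et al., 2011) and adaptive rational Krylov methods (Druskin and Simoncini, 2011). Our counting argument is the determinant potential used for linear bandits and online row sampling (Abbasi-Yadkori et al., 2011; Cohen et al., 2016). Testing a range with a Gaussian probe follows Halko et al. (2011). The low numerical rank of Cauchy kernels (Beckermann and Townsend, 2017), the averaging of Green's functions (Gonchar, 1969) and matrix Blaschke products (Potapov, 1955) are classical. We prove the versions we need.

## 3 Proof Roadmap

### 3.1 Reduction to Inner Products

For the lower bounds we use a more flexible oracle. A *rational query* $(f,v)$ consists of a real rational function $f$ and a vector $v\in\mathbb R^d$, and is answered by $f(A)v$. For real $x$, the real and imaginary parts of $1/(z-x)$ are real rational functions with at most two poles, at $z$ and $\bar z$. A product corresponds to $f(x)=x$, with one pole at $\infty$. Thus $T$ calls are simulated by at most $2T$ rational queries with at most $4T$ poles in total.

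Fix a symmetric matrix $D$ and independent $g_1,\dots,g_q\sim\mathcal N(0,I_d)$. A *formal vector* is a $q$-tuple $r=(r_1,\dots,r_q)$ of real rational functions. Its realization is
$$[r]=\sum_{j=1}^q r_j(D)g_j.$$

**Proposition 3.1 (Simulation).** *Consider a deterministic algorithm making at most $q\le d/2$ rational queries $(f_t,v_t)$. There is a randomized simulator, not depending on $D$, which answers these queries and accesses $D,g_1,\dots,g_q$ only through $O(q^2)$ inner products $\langle[r],[r']\rangle$. It has the following properties, up to the first query with a pole on the spectrum of $D$.*

1. *The formal vectors used through query $t$ lie in a linear space $\mathcal F_t$. Here $\mathcal F_0$ consists of the constant tuples, and $\mathcal F_t=\mathcal F_{t-1}+\mathrm{span}(f_tr^{(t)})$ for some $r^{(t)}\in\mathcal F_{t-1}$.*
2. *The simulation can be coupled with a Haar orthogonal matrix $U$ so that $U^\top v_t=[r^{(t)}]$ and the $t$-th answer is $f_t(UDU^\top)v_t$.*

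The proof is in Appendix A. By the first property, the poles of each coordinate of a formal vector are among the combined poles of the $f_t$. Section 5 deduces Theorem 2.3 from this proposition, and Section 6 deduces the following bound.

**Proposition 3.2 (The Price of Conditioning).** *If $\epsilon\le10^{-3}$, $d\ge\max\{d_0,k^3\}$ and $1/\epsilon\le\kappa\le d^{1/8}$, then*
$$\mathsf Q_\kappa(d,k,\epsilon)\ge\frac{k\log d}{192\log(214\kappa\epsilon)}.$$

We also need two simple bounds, proved in Appendix D. The second is the known guarantee for shift-and-invert.

**Lemma 3.3.** *Let $\epsilon\le10^{-3}$ and $1\le k\le d/2$. Then $\mathsf Q_\infty(d,k,\epsilon)\ge k/20$, and $\mathsf Q_\infty(d,1,\epsilon)=O(\log d\log(1/\epsilon))$.*

*Proof of Theorem 2.1 and Corollary 2.4.* The upper bounds follow from Theorem 2.2 with $p=1/3$ and from Lemma 3.3.

A solution of $(k,\epsilon)$-PCA gives, with one more product, the estimate $v_1^\top Av_1\in[\lambda_1-\epsilon,\lambda_1]$. So Theorem 2.3 and Lemma 3.3 give
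$$\mathsf Q_\kappa\ge\mathsf Q_\infty=\Omega\big(k+\log d\log(1/\epsilon)\big).$$
It remains to account for the middle term in Theorem 2.1. If $\kappa\le d^{1/8}$, apply Proposition 3.2. Otherwise $\kappa\epsilon\ge d^{1/16}$, and that term is at most $16k$. ∎

## 4 The Algorithm: Proof of Theorem 2.2

We achieve accuracy $2\epsilon$, which suffices after halving $\epsilon$ and doubling $C_0$. By decreasing $\kappa$ if necessary, assume $C_0\le\kappa\epsilon\le C_0d/(\epsilon p)$. Set
$$P=\Big\lceil \frac{C_0\kappa d}p\Big\rceil,\qquad \mu=P^{-6},\qquad \delta=\frac1\kappa,\qquad \eta=\sqrt{\delta\epsilon},\qquad s=\Big\lceil\frac{40\log P}{\log(\kappa\epsilon)}\Big\rceil,$$
$$m=\lceil11\log_2P\rceil,\qquad J=\lceil10\log_3P\rceil,\qquad L=\lceil\log_2(10/\epsilon)\rceil,\qquad T_0=20(k+JL).$$
Then $\log P=O(\log(d/(\epsilon p)))$ and $\eta/\delta=\epsilon/\eta=\sqrt{\kappa\epsilon}$. Also $s\le41\log P/\log(\kappa\epsilon)$. For sufficiently large $C_0$, it follows that
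$$(\kappa\epsilon)^{-s/4}\le P^{-10},\qquad 10^s\le P,\qquad \max\{\kappa,1/\epsilon,s,m,T_0\}\le P.\tag{1}$$
We allow each solve an error of $P^{-13}\|v\|$.

### 4.1 Novel Vectors and Ritz Values

For a complex matrix $X$ with $d$ rows, possibly with no columns, define
$$\|y\|_X^2=y^*(\mu^2I+XX^*)^{-1}y=\min_c\big\{\|c\|^2+\mu^{-2}\|y-Xc\|^2\big\}.$$
Then $\|\cdot\|_X$ is a norm, and $\mathrm{dist}(y,\mathrm{range}\,X)\le\mu\|y\|_X\le\|y\|$. Call $y$ *novel for $X$* if $\|y\|_X^2\ge P$.

**Lemma 4.1.** *Suppose $X$ has $t\le P$ columns of norm at most $P^2$, each novel for the matrix of preceding columns. Then at least $t/20$ singular values of $X$ exceed $\mu$.*

*Proof.* Appending $y$ to $X$ multiplies $\det(I+\mu^{-2}XX^*)$ by $1+\|y\|_X^2$. So the final determinant is at least $P^t$. It also equals $\prod_j(1+\sigma_j^2/\mu^2)$, where the singular values satisfy $\sigma_j^2\le P^5$. Each factor is at most $P^{18}$, and is at most $2\le P^{1/10}$ when $\sigma_j\le\mu$. If $r$ singular values exceed $\mu$, we get $t\le18r+t/10$. ∎

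For a subspace $V\subseteq\mathbb C^d$, let $\rho_i(V)$ be the $i$-th largest eigenvalue of the compression of $A$ to $V$.

**Lemma 4.2.**

(a) *Suppose $X$ has at most $P$ columns, all in $V$, and at least $k$ singular values above $\mu$. If $t\le2$ and every column satisfies $\|\Pi_{<t}x\|\le P^{-8}$, then $\rho_k(V)\ge t-1/P$.*

(b) *If $\mathrm{dist}(u_j,V)\le1/P$ for all $j\le i$, then $\dim V\ge i$ and $\rho_i(V)\ge\lambda_i-1/P$.*

*Proof.* Both parts use the Courant–Fischer theorem. For (a), a unit vector $y$ in the top $k$-dimensional left singular space of $X$ equals $Xc$ with $\|c\|\le1/\mu$. Hence $\|\Pi_{<t}y\|\le P^{-7.5}/\mu\le1/P$. As $A\succeq0$, we get $y^*Ay\ge t-2P^{-2}$.

For (b), let $u$ be a unit vector in $\mathrm{span}(u_1,\dots,u_i)$ and let $y$ be its projection onto $V$. Then $\|y\|^2\ge1-i/P^2\ge1-1/P$, so the projection is injective on this span. Moreover, $y^*Ay\ge\lambda_i|u^*y|^2=\lambda_i\|y\|^4$. Divide by $\|y\|^2$. ∎

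### 4.2 Locating Eigenvalues

Write $R_x=(x+\mathrm i\delta-A)^{-1}$ and $F_x=\prod_{j=0}^{s-1}\delta R_{x+j\delta/s}$. Partial fractions give
$$F_x=\sum_{j=0}^{s-1}\gamma_j\,\delta R_{x+j\delta/s},\qquad \gamma_j=\frac{(-1)^js^{s-1}}{j!\,(s-1-j)!},\qquad \sum_j|\gamma_j|\le(2e)^s\le P.\tag{2}$$

**Procedure $\mathsf{Sweep}(h,B)$.** Start with an empty matrix $X$. Process the points $x$ of the grid $(\delta/s)\mathbb Z\cap[0,2]$ in decreasing order, as follows.

1. Minimize $\|c\|^2+\mu^{-2}\|h-(x+\mathrm i\delta-A)Xc\|^2$ over $c$. This needs no call, because $AX$ is stored.
2. If the minimum is below $36P$, set $y_x=Xc$.
3. Otherwise, obtain $y_x\approx R_xh$ from the solver, append it to $X$, and compute $Ay_x$.

Stop when $X$ has $B$ columns or the grid is exhausted. Then *mark* each processed point $x\le3/2$ for which $\|\sum_j\gamma_j\,\delta y_{x+j\delta/s}\|\ge P^{-3}$.

Let $\lambda^+$ denote the smallest grid point that is at least $\lambda$.

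**Lemma 4.3.** *Suppose $\|h\|\le P/2$.*

(a) *Each column of $X$ has norm at most $P^2$ and is novel for the preceding columns.*

(b) *Every marked point is at distance less than $\eta$ from an eigenvalue.*

(c) *If $\lambda_i$ is at least the last processed point and $|\langle h,u_i\rangle|\ge P^{-2}$, then $\lambda_i^+$ is marked.*

*Proof.* The norm bound follows from $\|R_x\|\le\kappa\le P$. Since $\|x+\mathrm i\delta-A\|\le3$, the minimum in step 1 is at most $9\|R_xh\|_X^2$. In step 3 we therefore have $\|R_xh\|_X\ge2\sqrt P$. The solver's error changes this norm by at most $P^{-12}/\mu\le1$, which proves (a).

In step 2, $\delta\|y_x-R_xh\|$ is at most the residual norm, which is at most $6\sqrt P\mu\le P^{-5}$. The same bound holds in step 3. By (2), the vector used for marking is within $P^{-4}$ of $F_xh$.

Suppose every eigenvalue is at distance at least $\eta$ from $x$. Then each factor of $F_x$ has norm at most $\delta/(\eta-\delta)\le(\kappa\epsilon)^{-1/4}$. By (1), $\|F_xh\|\le P^{-9}$, so $x$ is not marked. This proves (b).

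For $x=\lambda_i^+$, all the points $x+j\delta/s$ are within $\delta$ of $\lambda_i$. Hence $\|F_xh\|\ge2^{-s/2}P^{-2}\ge P^{-2.5}$, which proves (c). ∎

**Lemma 4.4.** *If $\|g\|\le P/2$, the last point $\theta$ processed by $\mathsf{Sweep}(g,T_0)$ satisfies $\theta<\lambda_k+\epsilon/5$.*

*Proof.* Suppose not. Then $X$ has $T_0$ columns, all computed at points $x$ with $x-\lambda_k\in[\epsilon/5,2]$. Cover this interval by the $L$ intervals $[w,2w]$ with $w=2^l\epsilon/5$ and $0\le l<L$. For $x-\lambda_k\in[w,2w]$, put $c=\lambda_k+3w/2$. For every $\lambda\le\lambda_k$,
$$\frac1{x+\mathrm i\delta-\lambda}=\sum_{j<J}\frac{(c-x)^j}{(c+\mathrm i\delta-\lambda)^{j+1}}+\Big(\frac{c-x}{c+\mathrm i\delta-\lambda}\Big)^J\frac1{x+\mathrm i\delta-\lambda}.$$
The last term has modulus at most $3^{-J}\kappa\le P^{-9}$.

Consequently, each column of $X$ is within $P^{-8}+P^{-12}\le P^{-7}$ of the span of $u_1,\dots,u_{k-1}$ and the $JL$ vectors $R_c^{j+1}g$. So $X$ is within $P^{-6.5}\le\mu$ of a matrix of rank at most $k-1+JL$. But Lemmas 4.1 and 4.3(a) give at least $k+JL$ singular values above $\mu$, a contradiction. ∎

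### 4.3 Recovering Eigenvectors

For $0<w\le1$, define the real contraction
$$K_{x,w}=w^2\big((A-x)^2+w^2\big)^{-1}=-w\,\mathrm{Im}\,(x+\mathrm iw-A)^{-1}.$$
If $n\le P$ and $\|v\|\le P/4$, then $n$ solves compute $K_{x,w}^nv$ with error at most $((1+P^{-13})^n-1)\|v\|\le P^{-11}$.

**The algorithm.**

1. Draw $g\sim\mathcal N(0,I)$ and run $\mathsf{Sweep}(g,T_0)$. Let $\theta$ be the last processed point.
2. Compute $h\approx K_{\theta,\epsilon}^mg$ and run $\mathsf{Sweep}(h,20k)$. Call its matrix $Y$.
3. Among the points marked in either sweep, let $z_1$ be the largest, and let $z_{j+1}$ be the largest one below $z_j-2\eta$. Stop after $k$ points, or when none remains.
4. Start with an empty matrix $Z$ and visit $z=z_1,z_2,\dots$ in order. At $z$, draw a fresh $g'\sim\mathcal N(0,I)$ and compute the *probe* $y\approx K_{z,\eta}^sg'$. If $y$ is novel for $Z$, append it and probe $z$ again. Otherwise declare $z$ *finished* and move on. End this step early if $Z$ reaches $20k$ columns.
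5. Let $V$ be spanned by the real and imaginary parts of the columns of $Y$ and $Z$. Compute the compression of $A$ to $V$, and output its top $k$ real orthonormal eigenvectors.

There are at most $21k$ probes. So the number of calls is $O(T_0+m+ks)$, as claimed. Each shift has imaginary part $\delta$, $\eta$ or $\epsilon$, all of which are at least $1/\kappa$.

**The good event.** We assume the following.

- Every Gaussian vector drawn has norm at most $P/4$.
- $|\langle g,u_i\rangle|\ge2/P$ for all $i\le k$.
- Every probe satisfies $\|Mg'\|\ge\|M\|/P$, where $M=(\mu^2I+ZZ^\top)^{-1/2}K_{z,\eta}^s$ is formed from the current $Z$ and $z$.

The first condition fails with probability at most $22k\cdot16d/P^2$, by Markov's inequality. The other two fail with probability at most $2k/P$ and $21k/P$. Here we use $\mathbb P(|\mathcal N(0,1)|<t)\le t$, applied for each probe along the top right singular vector of $M$, which is fixed before $g'$ is drawn. The total is at most $p$.

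Fix $i\le k$. We show that $\rho_i(V)\ge\lambda_i-2\epsilon$, identifying $V$ with its complexification.

**Case 1: $\lambda_i<\theta$ and $Y$ has $20k$ columns.** The operator $K_{\theta,\epsilon}$ is at most $1/2$ on eigenvalues below $\theta-\epsilon$. Therefore
$$\|\Pi_{<\theta-\epsilon}h\|\le2^{-m}P/4+P^{-11}\le P^{-10}.$$
Every column $y$ of $Y$ thus satisfies $\|\Pi_{<\theta-\epsilon}y\|\le\kappa P^{-10}+P^{-12}\le P^{-8}$. Lemmas 4.1 and 4.2(a) give
$$\rho_i(V)\ge\rho_k(V)\ge\theta-\epsilon-1/P\ge\lambda_i-2\epsilon.$$

**Case 2: otherwise.** We first check that $\lambda_j^+$ is marked for every $j\le i$. If $\lambda_j\ge\theta$, apply Lemma 4.3(c) to the first sweep. If $\lambda_j<\theta$, then $Y$ has fewer than $20k$ columns, so the second sweep exhausted the grid. Lemma 4.4 gives $|\lambda_j-\theta|<\epsilon/5$. Since $m\le25\log P$,
$$|\langle h,u_j\rangle|\ge e^{-m/25}\cdot2/P-P^{-11}\ge P^{-2},$$
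and Lemma 4.3(c) applies to the second sweep.

Next, for each $j\le i$ there is a point $z(j)$ chosen in step 3 such that
$$z(j)-3\eta\le\lambda_j\le z(j).\tag{3}$$
It suffices that $\lambda_j^+$ lie in some interval $[z_l-2\eta,z_l]$. If fewer than $k$ points were chosen, these intervals contain every marked point. If $k$ were chosen, they contain every marked point above $z_k-2\eta$. In that case the intervals $(z_l-\eta,z_l+\eta)$ are disjoint, and each contains an eigenvalue by Lemma 4.3(b). Hence $\lambda_j^+\ge\lambda_k>z_k-\eta$, which proves (3).

Suppose step 4 ended early at a point $z\ge\lambda_i$. All its probes had centers at least $z$. So each column $y$ of $Z$ satisfies
$$\|\Pi_{<z-\epsilon}y\|\le(\eta/\epsilon)^{2s}P/4+P^{-11}\le P^{-8}.$$
Lemmas 4.1 and 4.2(a) give $\rho_i(V)\ge z-\epsilon-1/P\ge\lambda_i-2\epsilon$.

Otherwise, (3) shows that $z(1),\dots,z(i)$ were all finished. Consider the probe that finished $z(j)$. It was not novel, so $\|Mg'\|\le\sqrt P+P^{-11}/\mu\le2\sqrt P$, and hence $\|M\|\le2P^{3/2}$. By (3), the eigenvalue of $K_{z(j),\eta}^s$ on $u_j$ is at least $10^{-s}\ge1/P$. Therefore $\|u_j\|_Z\le2P^{5/2}$, and
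$$\mathrm{dist}(u_j,V)\le2\mu P^{5/2}\le1/P.$$
Lemma 4.2(b) completes the proof. ∎

## 5 Lower Bound for Locating a Planted Eigenvalue

In this section we prove Theorem 2.3. We use three lemmas, proved in Appendices B and C. The first bounds how much a rational function can favor a positive point over a fixed set of negative points. For $y,\zeta>0$, let
$$G(y,\zeta)=\log\left|\frac{\sqrt y+\sqrt\zeta}{\sqrt y-\sqrt\zeta}\right|=\log\coth\frac{|\log(y/\zeta)|}4\ \ge0.$$
Since $\log\coth t=2\sum_{j\text{ odd}}e^{-2jt}/j$ for $t>0$, we have
$$\int_0^\infty G(y,\zeta)\,\frac{dy}y=\pi^2.\tag{4}$$

**Lemma 5.1 (Extrapolation).** *For $n\ge1$ and $b\in(0,1)$, there is a set $\mathcal A\subset(-\infty,0)$ of $O(n\log(2n/b))$ points with the following property. Let $z_1,\dots,z_n\in(\mathbb C\cup\{\infty\})\setminus\mathcal A$, and put $\zeta_j=\min\{1,\max\{b,|z_j|\}\}$. For every rational function $h$ whose poles are among the $z_j$, and every $y\in(b,1)$ distinct from the $\zeta_j$,*
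$$|h(y)|\le2\exp\Big(\sum_{j=1}^nG(y,\zeta_j)\Big)\max_{a\in\mathcal A}|h(a)|.$$

The second is a crude form of the Gaussian approximation of Wishart matrices (Jiang and Li, 2015; Bubeck et al., 2016).

**Lemma 5.2.** *Let $W$ be the Gram matrix of $q$ independent standard Gaussian vectors in $\mathbb R^N$. Then $(W-NI)/\sqrt{2N}$ is within total variation distance $O(q^2N^{-1/5})$ of a standard Gaussian on the symmetric matrices with the Frobenius inner product.*

The third handles adaptivity. Let $Y$ be a standard Gaussian vector in a Euclidean space. A procedure asks a fixed number of questions $(h_j,\beta_j)$, each determined by the preceding answers. Under $\mathbb P_0$ the answers are $\langle h_j,Y\rangle$, and under $\mathbb P_1$ they are $\langle h_j,Y\rangle+\beta_j$. Call a transcript *$\omega$-explainable* if some $\Delta$ with $\|\Delta\|\le\omega$ satisfies $\langle h_j,\Delta\rangle=\beta_j$ for all its questions. The vector $\Delta$ may depend on the whole transcript.

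**Lemma 5.3.** *For every measurable set $\mathcal E$ of $\omega$-explainable transcripts, $\mathbb P_1(\mathcal E)\ge\mathbb P_0(\mathcal E)-\omega/2$.*

**The hard distribution.** Put
$$T=\Big\lfloor\frac{\log d\log(1/\epsilon)}{1600\pi^2}\Big\rfloor,\qquad q=2T,\qquad n=8T,\qquad b=\sqrt\epsilon,\qquad \varphi(x)=\frac1{2-x}.$$
Take $\mathcal A$ from Lemma 5.1, and let $\log y$ be uniform on $(\log b,0)$. Let $D$ be diagonal, with one entry $\varphi(y)\in(1/2,1)$ and with $N_a$ entries $\varphi(a)\in(0,1/2)$ for each $a\in\mathcal A$. The multiplicities are fixed, sum to $d-1$, and are at least $N=\lfloor(d-1)/|\mathcal A|\rfloor$. Finally, let $A=UDU^\top$ with $U$ Haar, so that $\lambda_1=\varphi(y)$. The assumption on $\epsilon$ gives
$$q=\tilde O(d^{1/25}),\qquad|\mathcal A|=\tilde O(d^{2/25}),\qquad N=\tilde\Omega(d^{23/25}).\tag{5}$$

Since the distribution is fixed, we may assume that the algorithm is deterministic. We may also assume that it never shifts at one of the known eigenvalues $\varphi(a)$. Run it against the simulator of Proposition 3.1, and fix the simulator's internal randomness.

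**Reduction to linear measurements.** Let $\xi\in\mathbb R^q$ collect the planted coordinates of $g_1,\dots,g_q$. Let $W_a$ be the Gram matrix of their components in the eigenspace of $\varphi(a)$. The simulator observes only numbers of the form
$$\langle[r],[r']\rangle=\sum_{a\in\mathcal A}r(\varphi(a))^\top W_a\,r'(\varphi(a))+r(\varphi(y))^\top\xi\xi^\top r'(\varphi(y)).\tag{6}$$
The variables $y$, $\xi$ and $W_a$ are independent.

Replace $Y=((W_a-N_aI)/\sqrt{2N_a})_{a\in\mathcal A}$ by a standard Gaussian vector. If a normalization in the simulator becomes undefined, it halts with output $0$. By Lemma 5.2 and (5), the replacement changes probabilities by at most
$$O(|\mathcal A|q^2N^{-1/5})=\tilde O(d^{-3/125})=o(1).$$

Up to a known offset, the sum in (6) is a linear measurement of $Y$. For fixed $(y,\xi)$, we are thus in the setting of Lemma 5.3, with $\beta_j$ the last term of (6). Set $\beta_j=0$ if that term is undefined. The law $\mathbb P_0$, in which this term is omitted, does not depend on $(y,\xi)$.

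**Explaining the plant by the bulk.** Fix a transcript. List the poles of the functions $f_t\circ\varphi$, repeat the list twice, and pad it with $\infty$ to length $n$. Define $\zeta_j$ as in Lemma 5.1, and let
$$\Gamma=2\exp\Big(\sum_{j=1}^nG(y,\zeta_j)\Big).$$
Suppose $\Gamma<\infty$. Then no query has a pole at $\varphi(y)$. By Lemma 5.1 and the Hahn–Banach theorem, there are real weights with $\sum_a|c_a|\le\Gamma$ such that $h(y)=\sum_ac_ah(a)$ for every real rational $h$ with poles in the list.

Apply this to $h(x)=r(\varphi(x))^\top\xi\xi^\top r'(\varphi(x))$. For all questions at once, the last term of (6) equals the effect of adding $c_a\xi\xi^\top$ to each $W_a$. So the transcript is explainable with radius $\Gamma\|\xi\|^2/\sqrt{2N}$.

**Averaging over the scale.** Let $\hat\lambda$ be the output. Draw the transcript from $\mathbb P_0$, so that it is independent of $(y,\xi)$. Then the following hold.

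- By (4), the mean of $\sum_jG(y,\zeta_j)$ over $y$ is at most $\pi^2n/\log(1/b)\le(\log d)/100$. So $\Gamma\le2d^{1/10}$ with probability at least $0.9$.
- By (5) and Markov's inequality, $\|\xi\|^2\le d^{1/10}$ with probability $1-o(1)$.
- We have $\varphi'\ge1/4$ on $(0,1)$, and the density of $y$ is at most $1/(b\log(1/b))$. So $|\hat\lambda-\varphi(y)|\le\epsilon$ with probability at most $8\epsilon/(b\log(1/b))\le0.1$.

Let $\mathcal E_{y,\xi}$ be the set of transcripts for which $\Gamma\le2d^{1/10}$, $\|\xi\|^2\le d^{1/10}$ and $|\hat\lambda-\varphi(y)|>\epsilon$. These transcripts are $\omega$-explainable with $\omega=2d^{1/5}/\sqrt{2N}=o(1)$. Lemma 5.3 gives
$$\mathbb E_{y,\xi}\,\mathbb P_1(\mathcal E_{y,\xi})\ge0.8-o(1).$$
Restoring the Wishart matrices costs another $o(1)$. On $\mathcal E_{y,\xi}$ no pole meets the spectrum, so the simulation is a true run with a wrong answer. For $d\ge d_0$, this has probability at least $3/4$. ∎

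## 6 Lower Bound for Well-Conditioned Solves

We now prove Proposition 3.2. We plant $k$ copies of a known eigenvalue $\lambda_\star=1/2+10\epsilon$. The idea is that each pole amplifies only one direction, by a factor $O(\kappa\epsilon)$, whereas a correct output needs $\Omega(k)$ directions amplified by $d^{\Omega(1)}$ each.

Let $T=\lfloor k\log d/(192\log(214\kappa\epsilon))\rfloor$ and $q=2T+k$. The map
$$\psi(w)=\frac{2+w+1/w}8$$
sends the unit circle onto $E=[0,1/2]$, and sends the open unit disc conformally onto the complement of $E$ in the Riemann sphere. Let $w_0\in(0,1)$ satisfy $\psi(w_0)=\lambda_\star$. Then $(1-w_0)^2/(8w_0)=10\epsilon$, so $w_0\ge1/2$.

**The hard distribution.** Put $\tau=1/(32\kappa q)$ and $m=\lceil3\pi/\tau\rceil$. Define the nodes $a_j=\psi(e^{\mathrm i\pi j/m})$ for $0\le j\le m$. Let $D$ have eigenvalue $\lambda_\star$ with multiplicity $k$, and let its remaining eigenvalues be the nodes, each with multiplicity at least $N=\lfloor(d-k)/(m+1)\rfloor$. Set $A=UDU^\top$ with $U$ Haar. Our assumptions give
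$$q=\tilde O(d^{1/3}),\qquad N=\tilde\Omega(d^{13/24}).\tag{7}$$

Consider a deterministic algorithm with at most $T$ calls. As the spectrum is known, we may assume that every run is $\kappa$-conditioned. Append the $k$ rational queries $(1,v_i)$ on its outputs, and apply Proposition 3.1. Then $U^\top v_i$ is the realization of a formal vector in $\mathcal F_q$.

**Where the poles lie.** Write the at most $4T$ poles as $\psi(\alpha)$ with $|\alpha|<1$, and let $B_\alpha(w)=(w-\alpha)/(1-\bar\alpha w)$. We claim that each pole satisfies
$$1-|\alpha|\ge\frac1{2\kappa},\qquad|B_\alpha(w_0)|\ge\frac1{214\kappa\epsilon}.\tag{8}$$
Every point of $E$ is within $1/(2\kappa)$ of a node, so every pole is at distance at least $1/(2\kappa)$ from $E$. Since $|\psi'|\le1$ on $1/2\le|w|\le1$, the first inequality follows by integrating along a radius.

For the second, let $\beta=(w_0-\alpha)/(1-\alpha w_0)$, so that $|\beta|=|B_\alpha(w_0)|$. There is nothing to prove if $|\beta|>1/4$. Otherwise, substituting $\alpha=(w_0-\beta)/(1-\beta w_0)$ gives
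$$\frac1\kappa\le|\psi(\alpha)-\psi(w_0)|=\frac{10\epsilon\,(1+w_0)^2\,|\beta|}{|1-\beta w_0|\,|w_0-\beta|}\le214\,\epsilon|\beta|.$$

**The nodes control the bulk.** For $r\in\mathcal F_q$, let $M_r=\sup_{x\in E}\|r(x)\|$. The function $(r\circ\psi)\prod_\alpha B_\alpha$ is holomorphic on the closed disc, so its norm there is at most $M_r$. For $1-\tau\le|w|\le1$, (8) gives
$$1-|B_\alpha(w)|^2=\frac{(1-|w|^2)(1-|\alpha|^2)}{|1-\bar\alpha w|^2}\le8\kappa\tau.$$
There are at most $2q$ poles, so $\prod_\alpha|B_\alpha(w)|^2\ge1/2$ for such $w$.

As $\psi(w)=\psi(1/w)$, it follows that $\|r\circ\psi\|\le\sqrt2M_r$ within distance $\tau$ of the unit circle. By Cauchy's estimate, its derivative on the circle has norm at most $\sqrt2M_r/\tau$. The nodes have angular spacing at most $\tau/3$, and so
$$\max_j\|r(a_j)\|\ge M_r/2.\tag{9}$$

**One direction per pole.** We construct a $q\times q$ matrix function $\Theta$ such that $\Theta\cdot(r\circ\psi)$ is holomorphic on the closed disc for every $r\in\mathcal F_q$. For $\mathcal F_0$, take $\Theta=I$.

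Suppose $\Theta$ works for $\mathcal F_{t-1}$. Then $\Theta\cdot((f_tr^{(t)})\circ\psi)=h/\prod_\alpha B_\alpha$, where $h$ is holomorphic and the product runs over the poles of $f_t$. Take one such $\alpha$ and a unit vector $e$ with $h(\alpha)\in\mathbb Ce$. Put
$$\Theta_\alpha=I-ee^*+B_\alpha\,ee^*.$$
Then $\Theta_\alpha h/B_\alpha=(I-ee^*)h/B_\alpha+ee^*h$ is holomorphic. Replace $\Theta$ by $\Theta_\alpha\Theta$ and $h$ by this function, and repeat for the remaining poles. The result works for $\mathcal F_t$.

Each factor $\Theta_\alpha$ is a contraction on the closed disc and has determinant $B_\alpha$. The maximum principle and (8) give
$$\|\Theta(w_0)\,r(\lambda_\star)\|\le M_r\quad(r\in\mathcal F_q),\qquad|\det\Theta(w_0)|\ge(214\kappa\epsilon)^{-4T}\ge d^{-k/48}.$$
All singular values of $\Theta(w_0)$ are at most $1$, so at most $k/4$ of them are below $d^{-1/12}$. Requiring $r(\lambda_\star)$ to be orthogonal to the corresponding right singular vectors imposes at most $k/2$ real linear conditions. Hence $\mathrm{span}(v_1,\dots,v_k)$ has a subspace $S$ of dimension at least $k/2$ whose elements are of the form $U[r]$ with
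$$\|r(\lambda_\star)\|\le d^{1/12}M_r.\tag{10}$$

**Conclusion.** We use the following standard bound (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

Let $\Xi\in\mathbb R^{k\times q}$ collect the planted coordinates of $g_1,\dots,g_q$. With probability $1-o(1)$, we have $\|\Xi\|^2=\tilde O(q)$, and the Gram matrix of the $g_j$ in every node's eigenspace is at least $(N/4)I$. On this event, (9) gives $\|[r]\|^2\ge NM_r^2/16$. By (7) and (10), the squared planted component of a unit vector $U[r]\in S$ is
$$\|\Xi\,r(\lambda_\star)\|^2\le\frac{16\,d^{1/6}\|\Xi\|^2}N=\tilde O(d^{-1/24})\le\frac12.$$
So every unit vector in $S$ has Rayleigh quotient at most $\lambda_\star-5\epsilon$. Computing the trace in a basis adapted to $S$ gives
$$\sum_{i\le k}v_i^\top Av_i\le k\lambda_\star-\tfrac52k\epsilon<k(\lambda_\star-\epsilon).$$
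The algorithm therefore fails with probability $1-o(1)$. ∎

## A Proof of Proposition 3.1

The simulator keeps orthonormal vectors $e_1,\dots,e_l\in\mathbb R^d$, and formal vectors $b_1,\dots,b_l$ with orthonormal realizations. Both lists start empty. It answers the query $(f_t,v_t)$ in two steps.

1. If $v_t\notin\mathrm{span}(e_j)$, append the normalized Gram–Schmidt residual of $v_t$ to the first list. In that case, also append to the second list the normalized residual of the constant tuple whose realization is $g_t$.
2. Write $v_t=\sum_jc_je_j$ and set $r^{(t)}=\sum_jc_jb_j$. If $[f_tr^{(t)}]\notin\mathrm{span}([b_j])$, append the normalized residual of $f_tr^{(t)}$ to the second list, and a uniformly random unit vector orthogonal to the $e_j$ to the first. Answer $\sum_j\langle[f_tr^{(t)}],[b_j]\rangle\,e_j$.

The lists have length at most $2q\le d$, and each query uses $O(q)$ inner products. The first property is immediate.

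For the second, consider the true interaction with $UDU^\top$. Build the list $(e_j)$ by applying Gram–Schmidt to the successive queries and answers, and record the pairs $(U^\top e_j,e_j)$. Given the pairs so far, $U$ acts as a uniformly random isometry from $\mathrm{span}(U^\top e_j)^\perp$ onto $\mathrm{span}(e_j)^\perp$. This holds initially. By invariance of Haar measure, it persists when we reveal the image or preimage of a vector determined by the earlier pairs.

When a query adds a direction $e$, that direction is determined by the earlier pairs. So $U^\top e$ is uniform on the unit sphere of $\mathrm{span}(U^\top e_j)^\perp$. This is also the law of the normalized residual of $g_t$, which is independent of everything before query $t$.

When an answer adds a direction, its preimage is the normalized residual of $f_t(D)U^\top v_t$, and is determined by the earlier pairs. So the direction itself is uniform on the unit sphere of $\mathrm{span}(e_j)^\perp$, as in step 2.

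By induction, the true pairs and the simulated pairs $([b_j],e_j)$ have the same law. In both cases the answers are the same function of the pairs. This gives the coupling. ∎

## B Proof of Lemma 5.1

Let $\mathcal A$ be a geometric grid from $-64n^2$ to $-b/(64n^2)$, containing both endpoints, with logarithmic spacing at most $1/(6n)$. It can be chosen with $O(n\log(2n/b))$ points.

**Moving the poles.** Define
$$\tilde h(x)=h(x)\prod_{j=1}^n\frac{x-z_j}{y-z_j}\cdot\frac{y-\zeta_j}{x-\zeta_j},$$
where the first fraction is read as $1$ if $z_j=\infty$. Then $\tilde h(y)=h(y)$, and $\tilde h$ is a polynomial of degree at most $n$ divided by $\prod_j(x-\zeta_j)$.

For $a<0$, the function $t\mapsto(|a|+t)/|y-t|$ increases on $[0,y)$ and decreases to $1$ on $(y,\infty)$. Hence
$$\frac{|a-z_j|}{|y-z_j|}\le\frac{|a|+|z_j|}{\big|y-|z_j|\big|}\le\frac{|a|+\zeta_j}{|y-\zeta_j|}.$$
So $|\tilde h|\le|h|$ on $\mathcal A$, and it suffices to prove the lemma for $\tilde h$.

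**Maximum principle.** Let $M=\sup_{x\le0}|\tilde h(x)|$. The rational function
$$\tilde h(w^2)\prod_j\frac{w-\sqrt{\zeta_j}}{w+\sqrt{\zeta_j}}$$
has no pole in the closed right half-plane or at infinity. Its modulus on the imaginary axis is at most $M$. Therefore
$$|\tilde h(w^2)|\le M\prod_j\left|\frac{w+\sqrt{\zeta_j}}{w-\sqrt{\zeta_j}}\right|\qquad(\mathrm{Re}\,w\ge0).\tag{11}$$
At $w=\sqrt y$, this gives $|\tilde h(y)|\le M\exp(\sum_jG(y,\zeta_j))$.

**Discretization.** It remains to show that $M\le2\max_{\mathcal A}|\tilde h|$. In each of the following regions of $x=w^2$, every factor in (11) is at most $(2n+1)/(2n-1)$:
$$|\arg(-x)|\le\frac1n,\qquad|x|\le\frac b{4n^2},\qquad|x|\ge4n^2.$$
Indeed, these conditions respectively imply that $\mathrm{Re}\,w/|w|$, $|w|/\sqrt{\zeta_j}$ and $\sqrt{\zeta_j}/|w|$ are at most $1/(2n)$. Since $((2n+1)/(2n-1))^n\le3$, we have $|\tilde h|\le3M$ in all three regions.

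Cauchy's estimate in the first region shows that $\sigma\mapsto\tilde h(-e^\sigma)$ is $3nM$-Lipschitz on $\mathbb R$. The Schwarz lemma in the second gives $|\tilde h(x)-\tilde h(0)|\le M/4$ for $|x|\le b/(64n^2)$. Likewise, $|\tilde h(x)-\tilde h(\infty)|\le M/4$ for $|x|\ge64n^2$. So every value of $\tilde h$ on $(-\infty,0]$ is within $M/2$ of a value on $\mathcal A$. ∎

## C Gaussian Comparisons

### C.1 Proof of Lemma 5.2

We may assume that $N$ is large and $q\le N^{1/10}$, since otherwise the bound is trivial. The Wishart density is proportional to $\det(W)^{(N-q-1)/2}e^{-\mathrm{tr}W/2}$. Substitute $W=N(I+\sqrt{2/N}\,Y)$ and expand the logarithm. On the ball $\|Y\|_{\mathrm F}\le N^{1/10}$, the log-density of $Y$ is
$$\text{const}-\tfrac12\|Y\|_{\mathrm F}^2+O\left(\frac{q^{3/2}\|Y\|_{\mathrm F}+\|Y\|_{\mathrm F}^3}{\sqrt N}+\frac{q\|Y\|_{\mathrm F}^2}N\right).$$
The error is $O(N^{-1/5})$. So, conditioned on this ball, the two laws have density ratio $1+O(N^{-1/5})$. Both laws have $\mathbb E\|Y\|_{\mathrm F}^2=q(q+1)/2$. By Markov's inequality, each gives mass at most $q^2N^{-1/5}$ to the complement of the ball. ∎

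### C.2 Proof of Lemma 5.3

Let $e_j$ be the normalized Gram–Schmidt residual of $h_j$, with $e_j=0$ if the residual vanishes. While the first $j$ questions are $\omega$-explainable, let $\Delta_j$ be their explanation of minimum norm, starting from $\Delta_0=0$. Then $\Delta_j=\Delta_{j-1}+\delta_je_j$, where $\delta_j$ is determined by the first $j-1$ answers and is taken to be $0$ if $e_j=0$. Once the questions cease to be $\omega$-explainable, set $\delta_j=0$ and keep $\Delta_j$ fixed. In all cases $\sum_j\delta_j^2\le\omega^2$.

Let $\mathbb P'$ be the law of the transcript when the $j$-th answer is
$$\langle h_j,Y+\Delta_j\rangle=\sum_{l\le j}\langle h_j,e_l\rangle\big(\langle e_l,Y\rangle+\delta_l\big).$$
Given the past, $\langle e_j,Y\rangle$ is standard normal whenever $e_j\ne0$. Thus $\mathbb P'$ and $\mathbb P_0$ are generated by the same rule from innovations with conditional laws $\mathcal N(\delta_j,1)$ and $\mathcal N(0,1)$. The chain rule gives $\mathrm{KL}(\mathbb P'\,\|\,\mathbb P_0)\le\omega^2/2$. By Pinsker's inequality, $\mathbb P'(\mathcal E)\ge\mathbb P_0(\mathcal E)-\omega/2$.

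On the same $Y$, the experiments defining $\mathbb P'$ and $\mathbb P_1$ agree until the questions cease to be $\omega$-explainable. Hence $\mathbb P'(\mathcal E)=\mathbb P_1(\mathcal E)$. ∎

## D Proof of Lemma 3.3

**Lower bound.** Let $A$ be a uniformly random orthogonal projection of rank $k$, and let $T\le k/20$. Since $f(A)v=f(0)(v-Av)+f(1)Av$, we may replace every call by a product.

The queries and answers span an invariant subspace of dimension at most $2T$, on which $A$ is known and has rank at most $T$. Given the transcript, the restriction of $A$ to the orthogonal complement is a uniformly random projection of rank at most $k$. Therefore
$$\mathbb E\sum_{i\le k}v_i^\top Av_i\le T+\frac{k^2}{d-2T}\le0.58\,k.$$
By Markov's inequality, the success probability is at most $0.58/(1-\epsilon)<2/3$.

**Upper bound.** We recall the shift-and-invert argument of Garber and Hazan (2015) for exact solves. A Gaussian vector $g$ satisfies $|\langle g,u_1\rangle|\ge\|g\|/(10d)$ with probability at least $2/3$. Assume this, and let $n=\lceil\log_2(10d)\rceil$. For every real $z>\lambda_1$, the number
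$$\varrho=\big(\|g\|/\|(z-A)^{-n}g\|\big)^{1/n}$$
lies between $z-\lambda_1$ and $2(z-\lambda_1)$.

Start at $z=2$, and replace $z$ by $z-\varrho/4$ until $\varrho\le\epsilon/2$. Each step multiplies $z-\lambda_1$ by a factor in $[1/2,3/4]$, so there are $O(\log(1/\epsilon))$ steps of $n$ solves each. At the final shift, each solve damps the eigenvalues below $\lambda_1-\epsilon/2$ by a factor of at least $2$ relative to $\lambda_1$. After $O(\log(d/\epsilon))$ more solves starting from $g$, their total weight in the normalized iterate is at most $\epsilon/2$. This iterate has Rayleigh quotient at least $\lambda_1-\epsilon$. ∎
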